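# Event-triggered Asymptotic Stabilization with Center Manifolds: Sharp Worst-case Order of the Inter-event Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how short the inter-event times must be for the local asymptotic stabilization of a smooth nonlinear system with a center manifold. The reduced system is assumed to have a Lipschitz Lyapunov function, comparable to $\|y\|$, that decreases at the rate $\|y\|^p$ with $p\ge3$ odd. No structure is imposed on the controller, and the critical modes may oscillate. We obtain asymptotic stability with inter-event times at least $c\|x\|^\gamma$. The exponent is $0$ if the critical matrix vanishes and the reduced vector field is $\mathcal O(\|y\|^{p-1})$. It is $p-3$ if the critical matrix is nonresonant, meaning that no three of its eigenvalues sum to zero, and $p-2$ for all other nonzero critical matrices. For each critical matrix and each $p$, no triggering rule has a smaller exponent in the worst case. We then consider diagonalizable nonresonant critical matrices under a nondegeneracy condition on the quadratic terms. Here the timing of the events alone gives a uniform lower bound on the inter-event times and $\mathcal O(1/t)$ decay, even if the continuous-time reduced system is unstable.

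## I. Introduction

Each update of a digital controller consumes computation and communication. Event-triggered control saves these resources by updating the input only when a condition on the state calls for it [2], [3]. The update times are then defined implicitly, so a design must come with a lower bound on the time between them.

Such bounds are delicate when the linearized plant has uncontrollable modes on the imaginary axis. Convergence is then not exponential, and stability is decided by the nonlinear dynamics on a center manifold [6], [14]. The general approaches leave much of this case open. The input-to-state stability approach [2] needs a Lipschitz condition on the comparison functions, which typically fails here. Proskurnikov and Mazo [4] allow non-exponential rates, but use an angle condition that excludes oscillation around the equilibrium. The sampled-data results of [5] give only practical stability when local exponential stability is absent.

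The closest work is that of Saradagi, Muralidharan, Mahindrakar and Tallapragada [1]. They assume that the critical matrix $A_1$ is zero and that the reduced vector field $G$ satisfies $\|G(y)\|\le k_5\|y\|^p$ and $y^\top G(y)\le-k_6\|y\|^{p+1}$. For linear controllers that vanish on the center subspace, they prove asymptotic stability with a uniform lower bound on the inter-event times [1, Proposition 3]. For other controllers they prove ultimate boundedness [1, Proposition 4], and they leave the relaxation of the controller structure open.

The contributions of this work are as follows. We remove the restriction on the controller in [1], keeping both asymptotic stability and the uniform bound. We then allow $A_1\neq0$ and, under a Lyapunov inequality of odd order $p$ for the reduced system (Assumption 1), find the exact worst-case order of the inter-event times. For $A_1\ne0$, a uniform bound can be guaranteed if and only if $p=3$ and $A_1$ is nonresonant. The impossibility part covers all sequences of event times. Finally, for diagonalizable nonresonant $A_1$, we give a condition on the quadratic terms (Assumption 2) under which a uniform bound holds regardless of the higher-order terms. This condition needs the very feedback term that is excluded in [1, Proposition 3].

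Section II fixes notation, and Section III sets up the problem and states the main result. Sections IV and V construct the triggering rules, and Section VI proves their optimality. Section VII treats stabilization by timing, and Section VIII concludes.

## II. Notations and Preliminaries

We write $(y;w)$ for a stacked vector, $\|\cdot\|$ for the Euclidean or induced norm, $D$ for the Jacobian and $j$ for the imaginary unit. For $P\succ0$, let $\|w\|_P=\sqrt{w^\top Pw}$. Smooth means $C^\infty$.

All estimates are local to the origin. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on the initial state, on time, or on the small parameters being chosen. Derivatives of Lipschitz functions along solutions are taken almost everywhere.

**Definition 1.** A real matrix with all eigenvalues on the imaginary axis is *nonresonant* if $\lambda_1+\lambda_2+\lambda_3\ne0$ for all eigenvalues $\lambda_1,\lambda_2,\lambda_3$, repetitions allowed. Otherwise it is *resonant*.

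A single pair $\pm j\omega\neq0$ is nonresonant. A singular matrix is resonant.

## III. Problem Setup

### A. The plant and the controller

As in [1], consider

$$\dot y=A_1y+\tilde g_1(y,z,u),\qquad \dot z=A_2z+B_2u+\tilde g_2(y,z,u),\tag{1}$$

with $y\in\mathbb R^k$, $z\in\mathbb R^{n-k}$ and $u\in\mathbb R^m$. The eigenvalues of $A_1$ lie on the imaginary axis, and $\tilde g_1,\tilde g_2$ vanish at the origin together with their first derivatives.

The controller is any map $K$ with $K(0)=0$ whose linear part $K_{11}z+K_{12}y$ makes $A_K=A_2+B_2K_{11}$ Hurwitz. We call the plant and the controller together a *loop*. Fix $P,Q\succ0$ with $A_K^\top P+PA_K=-Q$.

Let $E$ solve $A_KE-EA_1+B_2K_{12}=0$, and put $v=z-Ey$ and $x=(y;v)$. In these coordinates we write the plant as $\dot x=f(x,u)$ and set

$$F(x)=f(x,K(x)),\qquad K_y=K_{12}+K_{11}E .$$

With the input error $e=u-K(x)$, the plant becomes

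$$\dot y=A_1y+g_1(y,v,e),\qquad \dot v=A_Kv+B_2e+g_2(y,v,e),\tag{2}$$

where $g_1,g_2$ again have no constant or linear terms.

### B. Center manifold reduction

**Theorem 1** ([6], [7]). *If the loop is $C^l$ with $2\le l<\infty$, then $\dot x=F(x)$ has a locally invariant manifold $v=h(y)$, where $h$ is $C^l$, $h(0)=0$ and $Dh(0)=0$.*

We fix such an $h$, with $l$ as large as needed when the loop is smooth. The reduced system is

$$\dot y=G(y):=A_1y+g_1(y,h(y),0).\tag{3}$$

Put $w=v-h(y)$. The invariance of the manifold gives

$$\begin{gathered}\dot y=G(y)+N_1,\qquad \dot w=A_Kw+B_2e+N_2,\\ \|N_1\|+\|N_2\|\le C(\|x\|+\|e\|)(\|w\|+\|e\|).\end{gathered}\tag{4}$$

Here $N_1=g_1(y,h+w,e)-g_1(y,h,0)$ and $N_2=g_2(y,h+w,e)-g_2(y,h,0)-Dh\,N_1$. The bound follows from the mean value theorem.

### C. Event-based implementations and the main result

An *implementation* assigns to each small initial state $x_0$ event times $0=t_0<t_1<\cdots$. It applies $u=K(x_i)$ on $[t_i,t_{i+1})$, where $x_i=x(t_i)$. We allow $t_{i+1}=\infty$, and take this value if $x_i=0$. In an implementation with *free held values*, any constant input may be applied on each interval.

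**Definition 2.** An implementation is *stabilizing of order $\beta\ge0$* if the event times have no finite accumulation point, the origin is locally asymptotically stable, and there is $c>0$ such that

$$t_{i+1}-t_i\ge c\|x_i\|^\beta\tag{5}$$

for all $i$ and all small $x_0$.

Order zero thus means asymptotic stability with a uniform positive lower bound on the inter-event times.

**Assumption 1.** There are $p\ge2$, constants $k_1,k_2>0$ and a Lipschitz function $V_1$, continuously differentiable away from $0$, such that $V_1(0)=0$ and, for small $y\neq0$,

$$V_1(y)\ge k_1\|y\|,\qquad DV_1(y)G(y)\le-k_2\|y\|^p.\tag{6}$$

The hypothesis of [1] gives (6) with $V_1=\|y\|$. There $p\ge2$ is automatic, because $G=\mathcal O(\|y\|^2)$. Assumption 1 also holds at a Hopf point whose first nonzero Lyapunov coefficient is negative, with $V_1$ the radius in normal-form coordinates. The nondegenerate case is $p=3$.

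By (6), small solutions of (3) satisfy $\|y(t)\|\le C\|y(0)\|$. Linearizing shows that $e^{A_1t}$ is bounded. Hence $A_1$ is skew-symmetric in a suitable basis. Define

$$\gamma=\begin{cases}0,&A_1=0,\\ p-3,&A_1\text{ nonresonant},\\ p-2,&A_1\ne0\text{ resonant}.\end{cases}\tag{7}$$

**Proposition 1 (Main result).** *Let $p\ge3$ be odd.*

1. *Let a smooth loop satisfy Assumption 1. If $A_1=0$, assume also that $G(y)=\mathcal O(\|y\|^{p-1})$. Then the loop has a stabilizing implementation of order $\gamma$. With free held values, it has one of order $\gamma/2$.*
2. *For every skew-symmetric $A_1$ with $\gamma>0$, there is a polynomial loop, with two inputs and a linear controller, that satisfies Assumption 1 and has no stabilizing implementation of order less than $\gamma$.*
3. *If $A_1$ in part 2 is nonresonant or singular, there is also such a loop for which no order less than $\gamma/2$ is possible, even with free held values.*

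Part 1 follows from Proposition 2 when $A_1=0$, and from Proposition 3 when $A_1\ne0$. Parts 2 and 3 are proved in Proposition 4.

## IV. Event-triggered Control with an Arbitrary Controller

Let $q\ge1$ be such that $DK(x)F(x)=\mathcal O(\|y\|^q)$ on the center manifold. Since $F=(G;Dh\,G)$ there, this holds whenever $G=\mathcal O(\|y\|^q)$. In particular, $q=1$ is always admissible.

Let $h^a$ be continuous with $\|h(y)-h^a(y)\|\le k_a\|y\|^{p-1}$, and consider the rule

$$t_{i+1}=\inf\{t>t_i:\ \|e\|\ge\sigma_1\|v-h^a(y)\|+\sigma_2\|y\|^{p-1}\}.\tag{8}$$

It has the form of the rule in [1], with the power $p+1$ lowered to $p-1$.

**Proposition 2.** *Let a $C^2$ loop satisfy Assumption 1, and fix $\bar\sigma>0$ with $2\bar\sigma\|PB_2\|<\lambda_{\min}(Q)$. There is $\sigma^*>0$ such that, whenever $0<\sigma_1\le\bar\sigma$, $\sigma_2>0$ and $\theta:=\sigma_2+k_a\sigma_1\le\sigma^*$, the rule (8) is stabilizing of order*

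$$\beta=\max(0,\,p-1-q).$$

*Proof.* Take $\theta\le1$. Put $R=\|w\|_P+\|y\|^{p-1}$ and $p'=p/(p-1)\le2$. Near the origin, $\|x\|^{p-1}\le CR$ and $R\le C\|x\|$. The rule and (4) give

$$\|e\|\le\bar\sigma\|w\|+\theta\|y\|^{p-1},\qquad \|N_1\|+\|N_2\|\le C\|x\|\big(\|w\|+\theta\|y\|^{p-1}\big).\tag{9}$$

Therefore

$$\frac{d}{dt}\|w\|_P^2\le-\big(\lambda_{\min}(Q)-2\bar\sigma\|PB_2\|-C\|x\|\big)\|w\|^2+C\theta\|w\|\|y\|^{p-1}.$$

Thus $\frac d{dt}\|w\|_P\le-a\|w\|_P+C\theta R$ for some $a>0$, and

$$\frac d{dt}\|w\|_P^{p'}\le-a\|w\|_P^{p'}+C\theta R^{p'}.\tag{10}$$

By (6), (9) and Young's inequality with exponents $p$ and $p'$, there is $C_1>0$ with

$$\begin{aligned}\dot V_1&\le-k_2\|y\|^p+C\big(\|y\|\|w\|+\|w\|^2+\theta R^{p'}\big)\\&\le-\tfrac{k_2}2\|y\|^p+C_1\|w\|_P^{p'}+C\theta R^{p'}.\end{aligned}$$

Consider the positive definite function $V=V_1+a^{-1}(C_1+1)\|w\|_P^{p'}$. For small $\theta$, (10) yields

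$$\dot V\le-\tfrac{k_2}2\|y\|^p-\|w\|_P^{p'}+C\theta R^{p'}\le-cR^{p'}.$$

This proves stability. It also proves convergence, once accumulation of events is excluded.

We now bound the inter-event times, allowing constants to depend on $\sigma_1,\sigma_2,k_a$. Since $\|w\|\le\|v-h^a(y)\|+k_a\|y\|^{p-1}$, the threshold in (8) is at least $cR$. From (4) and (9), $\|\dot x\|\le C\|x\|$ and $|\dot R|\le CR$. Hence $\|x\|$ and $R$ change by bounded factors in unit time. Between events,

$$\|\dot e\|=\|DK(x)f(x,u)\|\le C(\|y\|^q+\|w\|+\|e\|)\le CR\|x\|^{-\beta}.$$

If $t_{i+1}-t_i\le1$, it follows that

$$cR(t_i)\le\|e(t_{i+1}^-)\|\le C(t_{i+1}-t_i)R(t_i)\|x_i\|^{-\beta},$$

which is (5). Finally, $\|x(t)\|\ge\|x_0\|\exp(-Ct)$, so (5) excludes accumulation in finite time. ∎

**Remark 1.** If $A_1=0$ and $G=\mathcal O(\|y\|^{p-1})$, then $\beta=0$. Thus asymptotic stability with a uniform bound holds under the hypotheses for which [1, Proposition 4] gives ultimate boundedness. For $p\le3$ we may take $h^a=0$, so the rule needs no knowledge of the center manifold.

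### Example 1

Consider $\dot y=-yz$, $\dot z=z+u$. A linear controller with $A_K<0$ either leaves a line of equilibria, or gives $G=-Ey^2+\mathcal O(|y|^3)$ with $E\ne0$. Hence [1, Proposition 3] applies to no controller for this plant.

For $K=-2z+y^2$, we have $G=-y^3+\mathcal O(|y|^5)$. By Proposition 2, the rule $|e|\ge\sigma(|z|+y^2)$ is stabilizing of order zero for small $\sigma>0$.

## V. Event-triggered Control with Oscillatory Critical Modes

For $A_1\ne0$, Proposition 2 guarantees order $p-2$. We now gain one power in the nonresonant case, by comparing the sampled loop with the continuous one after a change of variables.

Comparisons of this kind come from the study of discretized differential equations [9]–[11], where the persistence of a nondegenerate Hopf point under a small constant step is classical. The half-step correction below is a standard sampled-data redesign [12]. Triggering on the accumulated decrease of a Lyapunov function follows [13].

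In this section the loop is smooth and satisfies Assumption 1 with an integer $p\ge3$. Let $h^a$ be the Taylor polynomial of $h$ of degree $p$. For this section only, we use the coordinates $x=(y;w)$ with $w=v-h^a(y)$. This changes $\|x\|$ by a bounded factor.

We have $h-h^a=\mathcal O(\|y\|^{p+1})$ and $D(h-h^a)=\mathcal O(\|y\|^p)$. Hence (4) gives

$$F(x)=(G(y);A_Kw)+\mathcal O(\|x\|\|w\|+\|y\|^{p+1}).$$

Following [8] and [1], take $V=V_1(y)+\|w\|_P$, and put $W=\|w\|+\|y\|^p$. Along the flow $\varphi_t$ of $F$, we have $\dot V\le-cW$ and $|\dot W|\le CW$. Therefore

$$V(\varphi_\tau(x))\le V(x)-c\tau W(x),\qquad0\le\tau\le1.\tag{11}$$

We treat two held values together, indexed by $\nu$:

$$K_\tau(x)=K(x)\quad(\nu=1),\qquad K_\tau(x)=K\big(x+\tfrac\tau2F(x)\big)\quad(\nu=2).$$

Let $\Phi_\tau(x)$ be the state reached from $x$ after time $\tau$ under the constant input $K_\tau(x)$. Then $\Phi_\tau-\varphi_\tau=\mathcal O(\tau^{\nu+1})$. Indeed, both maps equal $x+\tau F+\mathcal O(\tau^2)$. For $\nu=2$, both have the second-order term $\frac{\tau^2}2(\partial_xf+\partial_uf\,DK)F$.

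Put $d=3$ if $A_1$ is nonresonant and $d=2$ otherwise, and let $\beta=(p-d)/\nu$.

**Lemma 1.** *There are $\epsilon,\sigma_0>0$ and continuous functions $V_\tau$, $0<\tau\le\epsilon$, such that, on a fixed neighbourhood of the origin, $c\|x\|\le V_\tau(x)\le C\|x\|$ and*

$$V_\tau(\Phi_\tau(x))\le V_\tau(x)-\sigma_0\tau\|x\|^p\quad\text{whenever }\tau\le\epsilon\|x\|^\beta.\tag{12}$$

*Proof.* Let $\mathcal H$ be the space of polynomial maps $H:\mathbb R^k\to\mathbb R^n$ of degree less than $d$ such that $H(0)=0$ and the $y$-component of $H$ has no linear term. For $H\in\mathcal H$, put $\Psi(x)=x+\tau^\nu H(y)$. Let $F^y$ be the $y$-component of $F$. Taylor expansion in $\tau$ gives

$$\begin{aligned}\varphi_\tau(\Psi(x))&=\varphi_\tau(x)+\tau^\nu H+\tau^{\nu+1}DF\,H+\mathcal O(\tau^{\nu+2}),\\ \Psi(\varphi_\tau(x))&=\varphi_\tau(x)+\tau^\nu H+\tau^{\nu+1}DH\,F^y+\mathcal O(\tau^{\nu+2}).\end{aligned}$$

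Hence there is a smooth function $S$ with

$$\begin{gathered}\Phi_\tau(\Psi(x))-\Psi(\varphi_\tau(x))=\tau^{\nu+1}S(\tau,x,H),\\ S(0,x,H)=S(0,x,0)+DF(x)H(y)-DH(y)F^y(x).\end{gathered}\tag{13}$$

Let $J(\tau,H)$ be the Taylor polynomial of degree $d-1$ of $y\mapsto S(\tau,(y;0),H)$ at $y=0$. Both compositions in (13) fix the origin. The linear parts of their $y$-components both equal $e^{A_1\tau}y$, because the critical modes are linearly uncontrollable. Thus $J(\tau,H)\in\mathcal H$.

The map $J(0,\cdot)$ is affine. Its linear part is block triangular with respect to degree, with diagonal blocks

$$H\mapsto\operatorname{diag}(A_1,A_K)H(y)-DH(y)A_1y.$$

Write $\mu$ for an eigenvalue of $A_K$ and $\lambda_1,\lambda_2,\lambda_3$ for eigenvalues of $A_1$. The block of degree one has eigenvalues $\mu-\lambda_1$. The block of degree two is present only for $d=3$, and has eigenvalues $\mu-\lambda_1-\lambda_2$ and $\lambda_3-\lambda_1-\lambda_2$. Those containing $\mu$ have negative real part. The others are nonzero by nonresonance, since the spectrum of $A_1$ is symmetric about $0$.

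So $J(0,\cdot)$ has a unique zero. The implicit function theorem gives a bounded family $H_\tau$ with $J(\tau,H_\tau)=0$ for small $\tau$. Consequently,

$$\|S(\tau,x,H_\tau)\|\le C(\|w\|+\|y\|^d).$$

Let $\Psi_\tau$ be the corresponding map. For small $\tau$ it is invertible near the origin, and both it and its inverse have Lipschitz constant at most $2$. Put $V_\tau=V\circ\Psi_\tau^{-1}$. These functions are uniformly Lipschitz and uniformly comparable to $\|x\|$.

Let $\xi=\Psi_\tau^{-1}(x)$, so that $W(\xi)\ge c\|x\|^p$. If $\tau\le\epsilon\|x\|^\beta$, then $\tau^\nu\le\epsilon^\nu\|x\|^{p-d}$, and hence $\tau^\nu\|S(\tau,\xi,H_\tau)\|\le C\epsilon^\nu W(\xi)$. By (13) and (11),

$$V_\tau(\Phi_\tau(x))\le V(\varphi_\tau(\xi))+C\epsilon^\nu\tau W(\xi)\le V_\tau(x)-(c-C\epsilon^\nu)\tau W(\xi).$$

Choosing $\epsilon$ small proves (12). ∎

The triggering rule keeps one number $\ell_i$ that records the current scale of the state. Fix $\sigma\in(0,\sigma_0)$ and set $\ell_0=\|x_0\|$. At time $t_i$, put $\tau_i=\epsilon(\ell_i/2)^\beta$ and apply $u=K_{\tau_i}(x_i)$ until

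$$t_{i+1}=\inf\{t\ge t_i+\tau_i:\ V_{\tau_i}(x(t))\ge V_{\tau_i}(x_i)-\sigma(t-t_i)\|x_i\|^p\}.\tag{14}$$

Then set $\ell_{i+1}=\|x_{i+1}\|$ if $\|x_{i+1}\|\le\ell_i/2$, and $\ell_{i+1}=\ell_i$ otherwise.

**Proposition 3.** *For a smooth loop satisfying Assumption 1 with an integer $p\ge3$, the rule (14) is stabilizing of order $(p-d)/\nu$.*

*Proof.* By construction $\|x_i\|\ge\ell_i/2$, so Lemma 1 applies at every event. On $[t_i,t_i+\tau_i]$, Gronwall's inequality gives $\|x(t)\|\le C\|x_i\|$. On $[t_i+\tau_i,t_{i+1}]$, (12) and (14) give

$$V_{\tau_i}(x(t))\le V_{\tau_i}(x_i)-\sigma(t-t_i)\|x_i\|^p.$$

In particular, $t_{i+1}$ is finite if $x_i\ne0$.

Call a maximal run of indices with a common value $\ell_i=\ell>0$ a stage. A stage starts with $\|x_i\|=\ell$, and $\tau_i=\tau$ is constant during it. Since $V_\tau(x_i)$ decreases, $\|x(t)\|\le C\ell$ throughout the stage. Therefore $t_{i+1}-t_i\ge\tau\ge c\|x_i\|^\beta$.

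Each step lowers $V_\tau$ by at least $\sigma\tau(\ell/2)^p$, so a stage has finitely many steps. During a stage, the norm falls from $\ell$ to at most $\ell/2$ while $\|\dot x\|\le C\ell$. Every stage thus lasts at least a fixed time, and events do not accumulate. Finally, $\ell_i$ decreases from $\|x_0\|$ to zero and $\|x(t)\|\le C\ell_i$ on $[t_i,t_{i+1}]$. This proves asymptotic stability. ∎

**Remark 2.** For $p=3$ and nonresonant $A_1$, the time $\tau_i$ is constant and $\ell_i$ is not needed. By Lemma 1, fast periodic sampling is then stabilizing as well.

## VI. Need for Shrinking Inter-event Times

Let $A_1\ne0$ be skew-symmetric and let $p\ge3$ be odd. We write the planar rotations of $A_1$ in complex coordinates, and scale time so that a selected mode $\zeta$ has frequency one. The input is $u\in\mathbb C\cong\mathbb R^2$, the controller is $K=\zeta$, and $\dot z=-z+\operatorname{Re}u$. Critical modes not displayed below form a vector $y'$ with $\dot y'=A'y'-\|y'\|^{p-1}y'$, where $A'$ is the remaining block of $A_1$. Put

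$$\psi=\operatorname{Re}\big[(1-j)(\zeta-u)\bar\zeta\,\big].$$

If $A_1$ is nonresonant, let $r=|\zeta|$ and take

$$\dot\zeta=(j-r^{p-1}+\psi)\zeta.\tag{15}$$

If $A_1$ is resonant, take

$$\begin{aligned}\dot\zeta&=(j+|\eta|^{p-1}-r^{p-1})\zeta,\\ \dot\chi&=(j\omega+|\eta|^{p-1}-r^{p-1})\chi,\\ \dot\eta&=\big(j(1+\omega)-|\eta|^{p-1}\big)\eta+(1-j)(\zeta-u)\chi.\end{aligned}\tag{16}$$

A nonsingular resonant matrix has, after scaling, positive frequencies $1$, $\omega$ and $1+\omega$. The following readings of (16) therefore cover all resonant $A_1\neq0$.

- If $A_1$ is nonsingular and $\omega\ne1$, then $\zeta,\chi,\eta$ are three modes and $r^2=|\zeta|^2+|\chi|^2$.
- If $A_1$ is nonsingular and $\omega=1$, then $\chi=\zeta$ and $r=|\zeta|$.
- If $A_1$ is singular, then $\omega=-1$, $\chi=\bar\zeta$ and $r=|\zeta|$. The mode $\eta$ is real, and the last equation is replaced by its real part, $\dot\eta=-\eta^p+\psi$.

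**Proposition 4.** *Suppose that $\gamma>0$.*

1. *This loop satisfies Assumption 1 and has no stabilizing implementation of order $\beta<\gamma$.*
2. *Let $A_1$ be nonresonant or singular, and replace $\psi$ by $|\zeta-u|^2$. The resulting loop satisfies Assumption 1 and has no stabilizing implementation of order $\beta<\gamma/2$, even with free held values.*

*Proof.* The terms containing $u$ in the $y$-equation vanish for $u=\zeta$. Young's inequality gives

$$r^2|\eta|^{p-1}\le\tfrac2{p+1}r^{p+1}+\tfrac{p-1}{p+1}|\eta|^{p+1}.$$

Hence $y^\top G(y)\le-c\|y\|^{p+1}$ in every case, and Assumption 1 holds with $V_1=\|y\|$.

Suppose that an implementation of the excluded kind exists, and fix a small $\delta>0$. Start the displayed modes at a common value $\rho_0>0$, and all other coordinates at zero. For small $\rho_0$, we have $\|x(t)\|\le\delta$ for all $t$, and $x(t)\to0$.

Along this solution, $\zeta=\rho e^{jt}$ and $\chi=\rho e^{j\omega t}$ with a common $\rho(t)>0$. Define $Y=\rho$ for (15). For (16), define $Y=\rho X$, where $X=\operatorname{Re}(\eta e^{-j(1+\omega)t})$. In the latter case,

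$$\dot\rho=(|\eta|^{p-1}-r^{p-1})\rho,\qquad\dot X=-|\eta|^{p-1}X+\psi.$$

In both cases $Y(0)>0$, $Y(t)\to0$ and, since $r\le\sqrt2\rho$,

$$\dot Y=\rho\psi-r^{p-1}Y,\qquad r^{p-1}|Y|\le C\rho^3\|y\|^\gamma.\tag{17}$$

We show that $Y\ge Y(0)$ at arbitrarily large times, which is a contradiction.

*Part 1.* Put $\rho_i=\rho(t_i)$ and $s=t-t_i$. Between events $u=\rho_ie^{jt_i}$, so

$$\rho\psi=\rho^3-\rho_i\rho^2(\cos s-\sin s).$$

Equations (15) and (16) give

$$|\dot\rho|\le C\delta\rho,\qquad\dot\rho\ge-C\delta\rho^2,\qquad\Big|\frac d{dt}\|y\|\Big|\le C\delta\|y\|.\tag{18}$$

We claim that, for every finite $T$ with $0<T\le t_{i+1}-t_i$,

$$\int_0^T\rho\psi\,ds\ge c\min(T,1)\int_0^T\rho^3ds.\tag{19}$$

For $T\le12$, (18) gives $\rho=\rho_i(1+\mathcal O(\delta s))$. The left side of (19) is then

$$\rho_i^3\big(T-\sin T+1-\cos T+\mathcal O(\delta T^2)\big).$$

The function $T-\sin T+1-\cos T$ is positive for $T>0$ and asymptotic to $T^2/2$ at zero. It is thus at least $cT^2$ on $(0,12]$, and (19) follows for small $\delta$.

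For $T>12$, let $\bar\rho$ be the maximum of $\rho$ on the interval. By (18), $\int_0^T\rho^3ds\ge9\bar\rho^3$ for small $\delta$. The function $\Gamma=\sin s+\cos s+\sqrt2$ takes values in $[0,3]$. Integration by parts and the second bound in (18) give

$$\int_0^T\rho^2(\cos s-\sin s)\,ds=\big[\rho^2\Gamma\big]_0^T-\int_0^T2\rho\dot\rho\,\Gamma\,ds\le3\bar\rho^2+C\delta\int_0^T\rho^3ds.$$

Hence $\int_0^T\rho\psi\,ds\ge(\frac23-C\delta^2)\int_0^T\rho^3ds$. This completes the proof of (19).

Combining (17) and (19),

$$Y(t_i+T)-Y(t_i)\ge\int_0^T\rho^3\big(c\min(T,1)-C\|y\|^\gamma\big)ds.$$

For $T\ge1$ the integrand is nonnegative, since $\gamma>0$ and $\delta$ is small. If $T=t_{i+1}-t_i<1$, then $\|y\|\le2\|x_i\|$ by (18), and $T\ge c\|x_i\|^\beta$ by (5). Since $\beta<\gamma$, the integrand is again nonnegative for small $\delta$. Thus $Y\ge Y(0)$ at all events, and at all large times if the events stop.

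*Part 2.* Now $\psi\ge0$, so $Y>0$ and $\dot Y\ge-\delta Y$. Cut each inter-event interval longer than one into pieces with lengths in $[\frac12,1]$, and leave the other intervals whole. On every piece $[a,a+T]$ the input is constant, and $\min(\frac12,c\|x(a)\|^\beta)\le T\le1$.

Suppose that $Y(a+T)<Y(a)$. Then $Y(a)/2\le Y\le2Y(a)$ on the piece. Also $\rho(a)/2\le\rho\le2\rho(a)$, because $\rho=Y$ in (15) and $|\dot\rho|\le C\delta\rho$ in (16). For $t$ in the first half of the piece,

$$\psi(t)+\psi(t+\tfrac T2)\ge\tfrac12\big|\zeta(t+\tfrac T2)-\zeta(t)\big|^2\ge\tfrac12\rho(t)^2\sin^2\tfrac T2 .$$

Integrating (17) gives

$$Y(a+T)-Y(a)\ge T\rho(a)^3\big(cT^2-C\|y(a)\|^\gamma\big).$$

Since $2\beta<\gamma$, the right side is nonnegative for small $\delta$, contrary to the supposition. So $Y\ge Y(0)$ at the end of every piece. ∎

## VII. Stabilization by the Timing of Events

Proposition 4 concerns the worst loop with given $A_1$ and $p$. For many loops, the sampling error can instead supply damping of quadratic order, which dominates all higher-order terms. Quadratic damping of a critical mode through nonsmooth feedback appears in [14]. Here the feedback stays fixed and only the event times are chosen.

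Let the loop be smooth, with $A_1$ skew-symmetric and nonresonant. We return to $x=(y;v)$ and do not impose Assumption 1.

On cubic forms, the eigenvalues of the operator $U_3\mapsto DU_3(x)DF(0)x$ are sums of three eigenvalues of $DF(0)=\operatorname{diag}(A_1,A_K)$. None of these sums is zero. Since $y^\top A_1y=0$, there is a unique cubic form $U_3$ such that $U=\frac12\|y\|^2+U_3$ satisfies $DU\,F=\mathcal O(\|x\|^4)$. As $\partial_uf(0,0)=(0;B_2)$,

$$\partial_uf(x,K(x))^\top\nabla U(x)=b(x)+\mathcal O(\|x\|^3)\tag{20}$$

for a homogeneous quadratic map $b$. Write $b(y)$ for $b(y;0)$, and define the cubic form

$$M(y)=-b(y)^\top K_yA_1y.$$

It depends only on the linear and quadratic terms of the loop.

**Assumption 2.** For each $y\ne0$, the function $t\mapsto M(e^{A_1t}y)$ is not identically zero.

The next rule holds the input for a time $T$, unless the error starts to increase $U$ appreciably:

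$$t_{i+1}=\inf\{t>t_i:\ t-t_i\ge T\ \text{ or }\ b(x)^\top e\ge T^2\|x\|^3\}.\tag{21}$$

**Proposition 5.** *Let a smooth loop with skew-symmetric nonresonant $A_1$ satisfy Assumption 2. For every sufficiently small $T>0$, the rule (21) is stabilizing of order zero. For $0<\|x_0\|\le cT^2$,*

$$cT^2\le t_{i+1}-t_i\le T,\qquad\|x(t)\|\le\frac{C\|x_0\|}{1+T\|x_0\|t}.\tag{22}$$

*Proof.* We work up to the first time at which $\|x\|=T^2$. Put $s=t-t_i\le T$. Gronwall's inequality gives $\|x(t)-x_i\|\le Cs\|x_i\|$. Hence $\|e\|\le Cs\|x\|$ and $|b(x)^\top e|\le Cs\|x\|^3$, which proves the bounds on $t_{i+1}-t_i$. Integrating $\dot e=-DK\,f$ gives

$$e=-sK_yA_1y+\mathcal O\big(s(\|v\|+T\|x\|)\big).\tag{23}$$

We first deal with $v$. By (2) and the skew-symmetry of $A_1$, there is $a>0$ with

$$\frac d{dt}\|v\|_P\le-a\|v\|_P+CT\|x\|,\qquad\Big|\frac d{dt}\|y\|\Big|\le C\|x\|^2\le CT^2\|x\|.$$

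Choose $\Lambda$ large, and then $T$ small with $\Lambda T\le1$. Wherever $\|v\|_P\ge\Lambda T\|y\|$, we have $T\|x\|\le C(\Lambda^{-1}+T)\|v\|_P$, and therefore

$$\frac d{dt}\|v\|_P\le-\frac a2\|v\|_P,\qquad\Big|\frac d{dt}\|y\|\Big|\le\frac a4\|v\|_P .$$

So the cone $\mathcal C=\{\|v\|_P\le\Lambda T\|y\|\}$ is forward invariant. Outside $\mathcal C$, the function $Z=\|y\|+\|v\|_P$ satisfies $\dot Z\le-cTZ\le-cTZ^2$. Thus $1/Z$ grows there at rate at least $cT$.

Inside $\mathcal C$, the function $U$ is comparable to $\|x\|^2$. By (20), $\dot U=b(x)^\top e+\mathcal O(\|x\|^4+\|x\|\|e\|^2)$. With (23), we obtain in $\mathcal C$

$$\dot U=b(x)^\top e+\mathcal O(T^2\|y\|^3),\qquad b(x)^\top e=s\big(M(y)+\mathcal O(T\|y\|^3)\big).\tag{24}$$

By nonresonance, $M(e^{A_1t}y)$ is a trigonometric polynomial with mean zero. If it were nonnegative for all $t\ge0$, its square would also have mean zero, and it would vanish identically. By Assumption 2, it therefore takes a negative value for each $y\ne0$. Compactness of the unit sphere gives $\Theta,\kappa>0$ with the following property: for each unit vector $y$, we have $M(e^{A_1t}y)\le-2\kappa$ on some interval $I\subset[0,\Theta]$ of length $\kappa$.

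Let $x(t_*)\in\mathcal C$, put $\varrho=\|y(t_*)\|$, and choose $I$ for $y(t_*)/\varrho$. On $[t_*,t_*+\Theta]$,

$$y(t)=e^{A_1(t-t_*)}y(t_*)+\mathcal O(\varrho^2).$$

For small $T$, (24) then gives $b(x)^\top e\le-\kappa s\varrho^3\le0$ on $t_*+I$. Inside this interval, events occur only when $s$ reaches $T$. Hence $s$ is a sawtooth of period $T$ there, and its integral is at least $\lfloor\kappa/T\rfloor T^2/2\ge\kappa T/4$. On the rest of $[t_*,t_*+\Theta]$, the rule ensures $b(x)^\top e\le T^2\|x\|^3$. Therefore

$$U(t_*+\Theta)-U(t_*)\le-\tfrac14\kappa^2T\varrho^3+CT^2\varrho^3\le-cT\,U(t_*)^{3/2}.$$

Thus $U^{-1/2}$ increases by at least $cT$ over each window of length $\Theta$. Within a window, $\|x\|$ changes by a bounded factor.

Combining the estimates outside and inside $\mathcal C$ gives $\|x(t)\|^{-1}\ge c(\|x_0\|^{-1}+Tt)$. For $\|x_0\|\le cT^2$, the solution therefore never reaches $\|x\|=T^2$, and (22) holds for all $t$. ∎

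**Remark 3 (Checking Assumption 2).** Suppose that the eigenvalues of $A_1$ are simple. Then Assumption 2 holds if $b(\xi)^\top K_y\xi\ne0$ for every complex eigenvector $\xi$. To see this, let $\omega$ be the largest frequency present in $y$, with component $\alpha\xi$. The coefficient of $e^{3j\omega t}$ in $M(e^{A_1t}y)$ is $-j\omega\alpha^3b(\xi)^\top K_y\xi\ne0$.

If $(K_y,A_1)$ is also observable, the condition is generic in the following sense. Add $L(y)(u-K(x))$ to $\dot y$, where the matrix $L(y)$ is linear in $y$. This leaves $F$ unchanged and adds $\xi^\top L(\xi)K_y\xi$ to $b(\xi)^\top K_y\xi$. Since $K_y\xi\ne0$, the added term is a nonzero linear function of $L$. The condition thus fails only for $L$ in a finite union of proper affine subspaces.

**Remark 4.** The rate in (22) is faster than that of the continuous-time loop. On its center manifold, $U$ is comparable to $\|x\|^2$ and $\dot U\ge-CU^2$. Nonzero solutions there cannot decay faster than $t^{-1/2}$.

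**Remark 5.** Replace $b$ by $-b$ in (21), and use intervals on which $M$ is positive. The same proof shows that $U$ increases by at least $cTU^{3/2}$ per window in $\mathcal C$, so the origin is unstable. Under the hypotheses of Proposition 5, a small upper bound on the inter-event times is therefore never enough for stability.

### Example 2

With $\zeta=y_1+jy_2$ and a scalar input, consider

$$\dot\zeta=(j+\mu|\zeta|^2+u-y_1)\zeta,\qquad\dot z=-z+u,\qquad K=y_1.$$

Here $U=\frac12\|y\|^2$, $b=\|y\|^2$ and $M=\|y\|^2y_2$, so Assumption 2 holds for every real $\mu$. Under continuous feedback, $\frac d{dt}|\zeta|=\mu|\zeta|^3$, which is unstable for $\mu>0$. Under (21), the same controller is asymptotically stabilizing for every $\mu$, with a uniform lower bound on the inter-event times.

## VIII. Conclusions

In this work, we removed the restriction on the controller in [1] and extended event-triggered asymptotic stabilization to oscillatory critical modes. For smooth loops under the hypotheses of Proposition 1, the worst-case order of the inter-event times is exactly $0$, $p-3$ or $p-2$, according to the spectrum of $A_1$. For skew-symmetric nonresonant $A_1$ under Assumption 2, a uniform bound and $\mathcal O(1/t)$ decay are possible whatever the stability of the reduced system.

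All results are local, and most constants are not explicit. Three cases remain open: the optimal order for free held values when $A_1$ is nonsingular and resonant, the case $A_1=0$ without the growth bound on $G$, and critical matrices with nontrivial Jordan blocks.
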